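\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\past}{\mathcal{P}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\rp}[1]{\rho^{P}_{#1,\theta}}
\newcommand{\Za}{Z^{(\alpha)}}
\newcommand{\real}{\operatorname{Re}}

\begin{document}
\title{A mean-squared error formula and a Stam inequality for Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent
Johnson's de Bruijn identity for symmetric $\alpha$-stable noise involves an inner
product of two different scores. We ask whether this quantity is still a
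mean-squared error. For Cauchy noise on the line we show that it is: relative
entropy, when finite, decreases at a rate given by the excess error of a mismatched
Wiener predictor. We deduce an I--MMSE formula for every input with finite mutual
information. We also obtain a Stam inequality for arbitrary densities in which,
among summands of finite nonlocal Fisher information, only Cauchy laws give equality.
For other exponents, the same prediction errors give a one-sided bound but no linear
identity. By a separate argument, valid for all $0<\alpha<2$, we show that the natural
extension of the inner product tends to zero in the domain of normal attraction if
and only if it is finite for some number of summands.
\end{abstract}

\section{Introduction and notation}
\subsection{Information and estimation in Gaussian noise}
Much of the information theory of Gaussian noise rests on the fact that derivatives of
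information measures are mean-squared errors. We write $D(X\|X')$ for the relative
entropy between the laws of real random variables $X$ and $X'$, $I(X;Y)$ for mutual
information, and $\rho^F_f=f'/f$ for the Fisher score of a density $f$. Noise is always
independent of the input. The next result is due to Guo, Shamai and Verd\'u \cite{guo}
and Verd\'u \cite{verdu}.

\begin{theorem}\label{thm:gauss}
Let $X$ and $X'$ have finite variance and $D(X\|X')<\infty$. Let $Y_t$ and $Y_t'$, with
densities $p_t$ and $q_t$, be obtained by adding Gaussian noise of variance $t$. Then
\begin{align*}
\frac{d}{dt}I(X;Y_t)&=-\frac1{2t^2}\,\ep\bigl(X-\ep(X|Y_t)\bigr)^2,\\
\frac{d}{dt}D(Y_t\|Y_t')&=-\frac12\,\ep\bigl(\rho^F_{p_t}(Y_t)-\rho^F_{q_t}(Y_t)\bigr)^2 .
\end{align*}
\end{theorem}
The last expectation is $t^{-2}$ times the extra error incurred by estimating $X$ with
the rule that is optimal for $X'$.

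\subsection{Stam's inequality and the Central Limit Theorem}
The Fisher score of an independent sum is a projection of the scores of the summands.
Since the Fisher information $J_2(X)=\ep\rho^F_f(X)^2$ is a squared norm, this gives the
inequality of Stam \cite{stam} and Blachman \cite{blachman},
\begin{equation}\label{eq:stam2}
\frac1{J_2(X+Y)}\ge\frac1{J_2(X)}+\frac1{J_2(Y)},
\end{equation}
with equality for Gaussians. Brown \cite{brown} used such projections to study the
Central Limit Theorem. For independent identically distributed (IID) summands of finite
variance, the standardized Fisher information tends to zero if and only if it is ever
finite \cite{jb}.

\subsection{Johnson's identity}
For $0<\alpha<2$, let $\Za_s$ have characteristic function $\exp(-s|\theta|^\alpha)$ and
density $g_s^{(\alpha)}$. We omit the superscript in the Cauchy case $\alpha=1$, so that
$g_s(x)=s/(\pi(s^2+x^2))$.

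Johnson \cite{johnson} considered $X_t=(1-t)^{1/\alpha}X+t^{1/\alpha}\Za_s$, with density
$h_t$, and introduced the MMSE score
$\rho^M_{X,t}(x)=-\ep[t^{1/\alpha}\Za_s\,|\,X_t=x]/(st)$. Assuming good behaviour at
infinity, he proved \cite[Theorem 5.1]{johnson} that
\begin{equation}\label{eq:johnson}
\frac{d}{dt}D(X_t\|\Za_s)=-\frac{s}{\alpha(1-t)}\int h_t(x)
\Bigl(\rho^M_{X,t}(x)+\frac xs\Bigr)
\Bigl(\rho^F_{h_t}(x)-\rho^F_{g_s^{(\alpha)}}(x)\Bigr)dx,
\end{equation}
and gave a similar formula for mutual information. The two brackets agree for Gaussian
noise, but differ for $\alpha<2$. It is natural to ask whether the integral is
nevertheless the error in some estimation problem, with a score that behaves well on
convolution.

\section{Summary of results for stable noise}
For Cauchy noise the answer is yes. The estimation problem is to predict a stationary
process whose \emph{power spectrum} is the probability density in question. The paper is
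organised as follows.
\begin{enumerate}
\item {\bf [Prediction score, Section \ref{sec:score}]}
We define a family of scores $\rp{X}$, indexed by a lag $\theta\ge0$, and a random
prediction horizon $\xi_X$. Cauchy laws have constant scores and exponential horizons.
The score of an independent sum is a projection of the \emph{product} of the scores
(Lemma \ref{lem:proj}).

\item {\bf [Mean-squared error formulas, Section \ref{sec:ders}]}
Theorems \ref{thm:mismatch} and \ref{thm:immse} are Cauchy versions of the two parts of
Theorem \ref{thm:gauss}. They assume only that the quantity being differentiated is
finite. In particular, for $\alpha=1$ the integral in (\ref{eq:johnson}) is
$2\int_0^\infty\ep|\rp{X_t}(X_t)-e^{-s\theta}|^2d\theta$.

\item {\bf [Stam inequality, Section \ref{sec:stam}]}
For variables with densities, the Cauchy counterpart of Fisher information satisfies
\[
J_1(X)=2\,\ep\xi_X,\qquad J_1(X+Y)\le2\,\ep\min(\xi_X,\xi_Y),
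\]
where the summands are independent, as are the horizons. If $J_1(X)$ and $J_1(Y)$ are
finite, equality holds exactly when both laws are Cauchy (Theorem \ref{thm:stam}).

\item {\bf [Other exponents, Section \ref{sec:other}]}
The corresponding information $J_\alpha(X)$ is at least $\ep(2\xi_X)^\alpha$ for
$\alpha<1$, and at most this for $1<\alpha<2$. It is a fixed weighted integral of the tail
of $\xi_X$ only when $\alpha=1$ (Proposition \ref{prop:other}).

\item {\bf [Convergence, Section \ref{sec:clt}]}
For every $0<\alpha<2$ and IID summands in the domain of normal attraction of $\Za_s$,
the inner product (extended as in Definition \ref{def:J}) tends to zero if and only if
it is ever finite (Theorem \ref{thm:clt}).
\end{enumerate}

The analytic tools are classical. We use the Wiener--Kolmogorov--Krein solution of the
prediction problem \cite{dym}. Given this, the equality $J_1(X)=2\,\ep\xi_X$ is a
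restatement of Carleson's formula \cite{carleson} for the Dirichlet integral of an outer
function. Likewise, Equation (\ref{eq:local}) below is a smooth case of the local formula
of Richter and Sundberg \cite{richter}. We include proofs of both. To our knowledge, the
resulting formulas for the Cauchy channel and the Stam inequality are new.

Liu and Zadik \cite{liu} recently proved an information--estimation inequality for Cauchy
noise, which they use in place of the Gaussian I--MMSE identity. Blachman--Stam
inequalities for $J_\alpha$ were given by Fahs and Abou-Faycal \cite{fahs} for $\alpha>1$,
and by Merz and Zacher \cite{merz}. However, no general bound on $J_1(X+Y)$ in terms of
the two numbers $J_1(X)$ and $J_1(Y)$ can be exact for Cauchy laws (see Section
\ref{sec:stam}).

For $1<\alpha<2$, Toscani \cite{toscani1,toscani2} studied the mean square of the first
bracket in (\ref{eq:johnson}), and proved limit theorems when it is finite. Bobkov,
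Chistyakov and G\"otze \cite{bcg1,bcg2} characterized convergence to stable laws in
relative entropy and in ordinary Fisher information.

We now fix our notation. Let $\nu_\alpha(z)=c_\alpha|z|^{-1-\alpha}$, normalized by
$\int(1-\cos\theta z)\nu_\alpha(z)dz=|\theta|^\alpha$, so that $c_1=1/\pi$. Write
\[
Lu(x)=\frac12\int\bigl(u(x+z)+u(x-z)-2u(x)\bigr)\nu_\alpha(z)\,dz,
\]
and $L_\epsilon$ for the same integral over $|z|>\epsilon$. Then
$\partial_tg^{(\alpha)}_t=Lg^{(\alpha)}_t$.

We call a density \emph{smoothed} if it is the density of $X+\Za_t$ for some $X$ and some
$t>0$. The density $g_t^{(\alpha)}$ lies between two positive multiples of
$(1+|x|)^{-1-\alpha}$, and its first two derivatives are $O((1+|x|)^{-1-\alpha})$
\cite{zolotarev}. Hence every smoothed density $q$ satisfies
\begin{equation}\label{eq:bounds}
\begin{gathered}
|q'|+|q''|\le Cq,\qquad q(x)\le C(1+|z|)^{1+\alpha}q(x+z),\\
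\int_{|z|>1}q(x+z)\nu_\alpha(z)\,dz\le Cq(x),
\end{gathered}
\end{equation}
since these bounds hold for $g_t^{(\alpha)}$ and are preserved by mixing. Here $C$ depends
only on $\alpha$ and $t$, and is locally bounded in $t$. It follows that $L_\epsilon q/q$
and $L_\epsilon\log q$ are bounded uniformly in $\epsilon$, and that $Lq/q$ and $L\log q$
are bounded and continuous.

\begin{definition}\label{def:J}
For any random variable $X$, put $D_X(z)=D(X\|X+z)$ and define the nonlocal Fisher
information
\[
J_\alpha(X)=\int D_X(z)\,\nu_\alpha(z)\,dz\in[0,\infty].
\]
If $Y$ has smoothed density $q$, define
\[
J_\alpha(X\|Y)=J_\alpha(X)+\ep\, w_q(X),\qquad w_q=L\log q+\frac{Lq}q .
\]
\end{definition}

Section \ref{sec:debruijn} shows that the integral in (\ref{eq:johnson}) equals
$\alpha J_\alpha(X_t\|\Za_s)$. We use the following elementary properties.
The functional $J_\alpha$ is translation invariant, and
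$J_\alpha(cX)=c^{-\alpha}J_\alpha(X)$ for $c>0$. It does not increase on convolution, by
data processing. It is lower semicontinuous under weak convergence, by Fatou's lemma and
the same property of $D$. It is infinite unless $X$ has a density, because almost every
translate of a Lebesgue null set has probability zero. Finally, letting $\epsilon\to0$ in
$-\int qL_\epsilon\log q=\int_{|z|>\epsilon}D_Y\,\nu_\alpha$ gives
\begin{equation}\label{eq:Jsmooth}
J_\alpha(Y)=-\int q\,L\log q=-\ep\, w_q(Y).
\end{equation}

\section{Prediction score definition}\label{sec:score}
\begin{definition}\label{def:score}
Given $X$ with law $\mu$, let $\past_X$ be the closed linear span in complex $L^2(\mu)$ of
the functions $e^{iux}$, $u\ge0$. For $\theta\ge0$, the prediction score $\rp X$ is the
orthogonal projection of $e^{-i\theta x}$ onto $\past_X$. We write
\[
R_X(\theta)=\ep|\rp X(X)|^2=1-\min_{\psi\in\past_X}\ep\bigl|e^{-i\theta X}-\psi(X)\bigr|^2 .
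\]
\end{definition}

To explain the name, let $(\zeta_u)$ be a stationary process with
$\ep\zeta_u\overline{\zeta_0}=\ep e^{-iuX}$. The isometry $\zeta_u\mapsto e^{-iux}$ takes
the span of the past $\{\zeta_u:u\le0\}$ to $\past_X$. Thus $1-R_X(\theta)$ is the least
mean-squared error of linear prediction at lag $\theta$.

Note that $R_{cX}(\theta)=R_X(c\theta)$ for $c>0$. Since $\past_X$ contains the constants,
$\ep\rp X(X)=\overline{\varphi_X(\theta)}$, where $\varphi_X$ is the characteristic function.

\begin{example}\label{ex:cauchy}
Testing against $e^{iux}$ shows that $\rp X$ is constant if and only if
$\varphi_X(\theta+u)=\varphi_X(\theta)\varphi_X(u)$ for all $u\ge0$. In particular, for
$X=m+Z_s$ we have $\rp X=e^{-(s+im)\theta}$ and $R_X(\theta)=e^{-2s\theta}$.
\end{example}

We recall the solution of the prediction problem; see \cite{dym,garnett}. Write $H^2$ for
the Hardy space of the upper half-plane.

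\begin{theorem}\label{thm:krein}
Let $X$ have density $f$. If $\int\log f(x)\,(1+x^2)^{-1}dx=-\infty$ then
$\past_X=L^2(f)$. Otherwise $f=|a|^2$ for an outer function $a\in H^2$, with
\[
a(x)=\frac1{\sqrt{2\pi}}\int_0^\infty A(u)e^{iux}du,\qquad
\log|a(x+it)|^2=(g_t\star\log f)(x).
\]
In this case $\psi\mapsto a\psi$ maps $\past_X$ isometrically onto $H^2$, and $A$ does not
vanish almost everywhere on any interval $(0,\epsilon)$.
\end{theorem}

We also use the Smirnov class, which contains $H^2$ and is closed under products and under
division by outer functions. Smirnov's theorem states that a member of this class with
square-integrable boundary values lies in $H^2$.

In the second case of Theorem \ref{thm:krein}, projecting $e^{-i\theta x}a(x)$ onto $H^2$ gives
\begin{equation}\label{eq:explicit}
\rp X=\frac{a_\theta}a,\qquad
a_\theta(x)=\frac1{\sqrt{2\pi}}\int_0^\infty A(\theta+u)e^{iux}du,\qquad
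R_X(\theta)=\int_\theta^\infty|A|^2 .
\end{equation}

\begin{definition}
For $X$ with a density, the prediction horizon $\xi_X$ is a random variable with
$\pr(\xi_X>\theta)=R_X(\theta)$. Thus $\xi_X=\infty$ in the first case of Theorem
\ref{thm:krein}, and $\xi_X$ has density $|A|^2$ in the second.
\end{definition}

\begin{example}\label{ex:student}
If $f\propto(1+x^2)^{-k}$ with $k\ge1$, then $a\propto(1-ix)^{-k}$ and
$A\propto u^{k-1}e^{-u}$. Hence $2\xi_X$ is a Gamma variable with shape $2k-1$ and unit scale.
\end{example}

\begin{lemma}[Projection identity]\label{lem:proj}
If $X$ and $Y$ are independent, then $\rp{X+Y}(X+Y)$ is the orthogonal projection of
$\rp X(X)\rp Y(Y)$ onto $\{\psi(X+Y):\psi\in\past_{X+Y}\}$. Consequently
\begin{equation}\label{eq:proj}
R_X(\theta)R_Y(\theta)-R_{X+Y}(\theta)
=\ep\bigl|\rp X(X)\rp Y(Y)-\rp{X+Y}(X+Y)\bigr|^2\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
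For $u\ge0$, independence and Definition \ref{def:score} give
\[
\ep\bigl[\rp X(X)\rp Y(Y)e^{-iu(X+Y)}\bigr]
=\ep e^{-i(\theta+u)X}\,\ep e^{-i(\theta+u)Y}
=\ep\bigl[e^{-i\theta(X+Y)}e^{-iu(X+Y)}\bigr].
\]
So the product has the same projection as $e^{-i\theta(X+Y)}$, and (\ref{eq:proj}) is
Pythagoras' theorem.
\end{proof}

\section{Derivatives as mean-squared errors}\label{sec:ders}
\subsection{de Bruijn identity for general inputs}\label{sec:debruijn}
We first record the usual entropy production formula, with the justification we need.
Write $\Phi(v)=v\log v-v+1$, so that $0\le\Phi(v)\le(v-1)^2$ for $v\geq0$.

\begin{lemma}\label{lem:debruijn}
Let $0<\alpha<2$, $Y_t=X+\Za_t$ and $Y'_t=X'+\Za_t$. If $D(Y_t\|Y_t')$ is finite for one
$t>0$, then it is finite for all $t>0$, and
\[
\frac d{dt}D(Y_t\|Y_t')=-J_\alpha(Y_t\|Y_t'),\qquad
D(X\|X')=\int_0^\infty J_\alpha(Y_t\|Y_t')\,dt .
\]
\end{lemma}
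\begin{proof}
Let $p_t,q_t$ be the densities and $v_t=p_t/q_t$. Locally uniformly in $t$, the ratios
$p_t/p_1$ and $q_t/q_1$ are bounded above and below. This proves finiteness. It also
shows that $|\partial_t(p_t\log v_t)|\le Cp_1(1+|\log v_1|)$, which is integrable. Hence
\[
\frac d{dt}D(Y_t\|Y_t')=\int Lp_t\,\log v_t-\int p_t\frac{Lq_t}{q_t}.
\]
By (\ref{eq:bounds}) and Fubini's theorem,
$\int L_\epsilon p_t\,\log v_t=\int p_tL_\epsilon\log v_t$, and we may let $\epsilon\to0$
by dominated convergence. The derivative formula now follows from (\ref{eq:Jsmooth}).

As $t\to0$, $D(Y_t\|Y'_t)\to D(X\|X')$ by data processing and lower semicontinuity. For
$t\to\infty$, realize $Y'_t$ as a L\'evy process started at $X'$. For $t\ge1$ we have
$v_t(Y'_t)=\ep[v_1(Y_1')|Y_t']$, so by Jensen's inequality the variables $\Phi(v_t(Y_t'))$
are uniformly integrable. They tend to zero in probability, since $\|p_t-q_t\|_1\to0$.
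Thus $D(Y_t\|Y_t')\to0$.
\end{proof}

Take $X'=\Za_s$, use noise level $st/(1-t)$ and rescale by $(1-t)^{1/\alpha}$. The lemma gives
$\frac d{dt}D(X_t\|\Za_s)=-\frac s{1-t}J_\alpha(X_t\|\Za_s)$. So whenever
(\ref{eq:johnson}) holds, its inner product is $\alpha J_\alpha(X_t\|\Za_s)$.

\subsection{Derivative of relative entropy}
From here until the end of Section \ref{sec:stam} we take $\alpha=1$. Write
\[
\mse_\theta(Y\|Y')=\ep\bigl|e^{-i\theta Y}-\rp{Y'}(Y)\bigr|^2
\]
for the error made when the predictor designed for $Y'$ is applied to $Y$.

\begin{theorem}\label{thm:mismatch}
If $Y$ and $Y'$ have smoothed densities, then
\begin{equation}\label{eq:square}
J_1(Y\|Y')=2\int_0^\infty\ep\bigl|\rp Y(Y)-\rp{Y'}(Y)\bigr|^2d\theta .
\end{equation}
Hence, for any $X$ and $X'$ such that $Y_t=X+Z_t$ and $Y_t'=X'+Z_t$ have
$D(Y_t\|Y'_t)<\infty$,
\begin{equation}\label{eq:mismatch}
\frac d{dt}D(Y_t\|Y_t')
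=-2\int_0^\infty\bigl(\mse_\theta(Y_t\|Y_t')-\mse_\theta(Y_t\|Y_t)\bigr)d\theta .
\end{equation}
\end{theorem}
\begin{proof}
Let $p$ and $q$ be the densities of $Y$ and $Y'$. By (\ref{eq:bounds}) both are at least
$c/(1+x^2)$, so they have outer factors $a$ and $b$. Put $F=a/b$ and $v=|F|^2=p/q$.

Since $v/(1+x^2)\le Cp$, Smirnov's theorem gives $F(z)/(z+i)\in H^2$. Therefore $F$ is the
Poisson integral of its boundary values, and for real $y$ and $\delta>0$,
\begin{multline*}
\int|F(x)-F(y)|^2g_\delta(x-y)\,dx\\
=(g_\delta\star v)(y)-\exp\bigl((g_\delta\star\log v)(y)\bigr)+|F(y+i\delta)-F(y)|^2 .
\end{multline*}
Smoothed densities are restrictions of harmonic functions to a line, so $\log v$ is real
analytic. By reflection $F$ continues analytically across the real axis, and the last
term above is $O(\delta^2)$. Divide by $\delta$, and use $g_\delta/\delta\uparrow\nu_1$ as
$\delta\downarrow0$. Monotone convergence on the left and dominated convergence on the
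right give
\begin{equation}\label{eq:local}
\int|F(x)-F(y)|^2\nu_1(x-y)\,dx=Lv(y)-v(y)\,L\log v(y).
\end{equation}

Next, $\int qL_\epsilon v=\int vL_\epsilon q$ by Fubini's theorem. By (\ref{eq:bounds}),
both integrands are dominated by $Cp(y)+q(y)\int_{|z|>1}v(y+z)\nu_1(z)dz$, whose integral
is finite. Thus $\int qLv=\int p\,Lq/q$. Integrating (\ref{eq:local}) against $q$ and
using (\ref{eq:Jsmooth}), we obtain
\begin{equation}\label{eq:dirichlet}
\frac1\pi\iint q(y)\frac{|F(x)-F(y)|^2}{(x-y)^2}\,dx\,dy=J_1(Y\|Y').
\end{equation}
The proof of (\ref{eq:local}) also applies with $F=a$ and $v=p$. Integrating that version
over $y$ and using Plancherel's theorem gives
\begin{equation}\label{eq:carlesonsmooth}
J_1(Y)=\iint|a(x)-a(y)|^2\nu_1(x-y)\,dx\,dy=2\int_0^\infty u|A(u)|^2du=2\,\ep\xi_Y .
\end{equation}

As $J_1(Y)<\infty$, this shows that $(\theta,u)\mapsto A(\theta+u)$ is square integrable
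on $(0,\infty)^2$. For distinct $x,y$ in the upper half-plane, integrating first along
lines $\theta+u=\mathrm{const}$ yields
\[
\int_0^\infty a_\theta(x)e^{i\theta y}d\theta=\frac{a(y)-a(x)}{i(y-x)} .
\]
On passing to the boundary, this identifies the $L^2$ Fourier transform of
$\theta\mapsto a_\theta(x)$ for almost every real $x$. The same holds for $b$. Hence
$\theta\mapsto a_\theta(x)-F(x)b_\theta(x)$ has transform $b(y)(F(y)-F(x))/(i(y-x))$, and
\[
\int_0^\infty|a_\theta(x)-F(x)b_\theta(x)|^2d\theta
=\frac1{2\pi}\int q(y)\frac{|F(x)-F(y)|^2}{(x-y)^2}\,dy .
\]
By (\ref{eq:explicit}), the integrand on the left is $p(x)|\rp Y(x)-\rp{Y'}(x)|^2$.
Integrating over $x$ and comparing with (\ref{eq:dirichlet}) proves (\ref{eq:square}).

Finally, (\ref{eq:square}) is finite, so for almost every $\theta$ the Smirnov class
function $ab_\theta/b$ is square integrable. It therefore lies in $H^2$, which means that
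$\rp{Y'}\in\past_Y$. By Pythagoras' theorem, the integrand in (\ref{eq:square}) equals
$\mse_\theta(Y\|Y')-\mse_\theta(Y\|Y)$. Now apply Lemma \ref{lem:debruijn}.
\end{proof}

When the reference law is itself Cauchy, no smoothing is needed.

\begin{proposition}\label{prop:horizon}
For any $X$ with a density, the following hold in $[0,\infty]$:
\begin{equation}\label{eq:horizon}
J_1(X)=2\,\ep\xi_X,\qquad
J_1(X\|Z_s)=2\int_0^\infty\ep\bigl|\rp X(X)-e^{-s\theta}\bigr|^2d\theta .
\end{equation}
\end{proposition}
\begin{proof}
Lower semicontinuity, (\ref{eq:carlesonsmooth}) and Lemma \ref{lem:proj} give
$J_1(X)\le\liminf_{t\to0}2\,\ep\xi_{X+Z_t}\le2\,\ep\xi_X$. For the converse, let $f$ be the
density and put
\[
K(t)=\int D_X(z)g_t(z)dz
=\iint\Bigl(f(x)\log\frac{f(x)}{f(x-z)}-f(x)+f(x-z)\Bigr)g_t(z)\,dz\,dx,
\]
where the integrand is non-negative. Let $m=\exp(g_t\star\log f)$. The inner integral is
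$f\log(f/m)-f+g_t\star f$, which is at least $g_t\star f-m$. In both cases of Theorem
\ref{thm:krein} we have $\int m=\ep e^{-2t\xi_X}$, so
\begin{equation}\label{eq:K}
K(t)\ge1-\ep e^{-2t\xi_X}.
\end{equation}
Dividing by $t$ and letting $t\downarrow0$ gives $J_1(X)\ge2\,\ep\xi_X$.

For the second formula, $L\log g_s=-2s/(s^2+x^2)$ and $Lg_s/g_s=1/s-2s/(s^2+x^2)$. Hence
$w_{g_s}(x)=2\int_0^\infty(e^{-2s\theta}-2e^{-s\theta}\cos\theta x)d\theta$. It remains to
note that
\begin{equation}\label{eq:expand}
\ep\bigl|\rp X(X)-e^{-s\theta}\bigr|^2
=R_X(\theta)-2e^{-s\theta}\real\varphi_X(\theta)+e^{-2s\theta}.
\end{equation}
\end{proof}

\subsection{An I--MMSE formula}
In the channel $Y_t=X+Z_t$, the quantities to be estimated are the characters of the
input, and the estimators are restricted to positive frequencies. Define
\[
\mmse_\theta(X|Y_t)=\min_{\psi\in\past_{Y_t}}\ep\bigl|e^{-i\theta X}-\psi(Y_t)\bigr|^2 .
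\]

\begin{theorem}\label{thm:immse}
For any input $X$ such that $I(X;Y_t)$ is finite for one $t>0$, we have for all $t>0$
\begin{equation}\label{eq:immse}
\frac d{dt}I(X;Y_t)=-2\int_0^\infty e^{-2t\theta}\,\mmse_\theta(X|Y_t)\,d\theta .
\end{equation}
\end{theorem}
\begin{proof}
For $u\ge0$ we have $\ep[e^{-i\theta Y_t}e^{-iuY_t}]=e^{-t\theta}\ep[e^{-i\theta X}e^{-iuY_t}]$.
So the optimal estimator is $e^{t\theta}\rp{Y_t}$, and
\begin{equation}\label{eq:mmse}
\mmse_\theta(X|Y_t)=\ep\bigl|e^{-i\theta X}-e^{t\theta}\rp{Y_t}(Y_t)\bigr|^2
=1-e^{2t\theta}R_{Y_t}(\theta).
\end{equation}
Now $I(X;Y_t)$ is the average of the finite quantities $D(x+Z_t\|Y_t)$ over the law of
$X$. Their derivatives are $-J_1(x+Z_t\|Y_t)$, which by (\ref{eq:bounds}) are bounded
uniformly in $x$ and locally uniformly in $t$. We may therefore differentiate under the
average. By (\ref{eq:square}) and Example \ref{ex:cauchy}, the result is
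$-2\int_0^\infty\ep|e^{-t\theta-i\theta X}-\rp{Y_t}(Y_t)|^2d\theta$, which is
(\ref{eq:immse}).
\end{proof}

As in the Gaussian case, comparing estimators gives bounds on information.

\begin{corollary}\label{cor:bounds}
In the setting of Theorem \ref{thm:immse}, let $X'$ be an independent copy of $X$, and let
$X^*$ be a conditionally independent copy given $Y_t$. Then
\begin{gather}
\ep\frac{(X-X^*)^2}{4t^2+(X-X^*)^2}\le-t\frac d{dt}I(X;Y_t)
\le\ep\frac{(X-X')^2}{4t^2+(X-X')^2},\label{eq:sand1}\\
\int_0^\infty\frac{1-R_X(\theta)}\theta e^{-2t\theta}d\theta\le I(X;Y_t)
\le\frac12\,\ep\log\Bigl(1+\frac{(X-X')^2}{4t^2}\Bigr).\label{eq:sand2}
\end{gather}
Both bounds in (\ref{eq:sand2}) are equalities when $X$ is Cauchy.
\end{corollary}
\begin{proof}
Allowing all functions of $Y_t$, or only constants, shows that
\[
\ep[1-\cos\theta(X-X^*)]\le\mmse_\theta(X|Y_t)\le\ep[1-\cos\theta(X-X')].
\]
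This gives (\ref{eq:sand1}). By (\ref{eq:mmse}) and Lemma \ref{lem:proj}, also
$\mmse_\theta(X|Y_t)\ge1-R_X(\theta)$. The proof of Lemma \ref{lem:debruijn} and dominated
convergence show that $I(X;Y_t)\to0$ as $t\to\infty$. Integrating (\ref{eq:immse}) over
$(t,\infty)$ now gives (\ref{eq:sand2}). For Cauchy $X$ we have $R_X=|\varphi_X|^2$, so its
two bounds coincide.
\end{proof}

The upper bound in (\ref{eq:sand2}) is known: it is the logarithmic
Hardy--Littlewood--Sobolev inequality \cite{beckner,carlen} applied to $Y_t$. The lower
bound in (\ref{eq:sand1}) is in the spirit of \cite{liu}.

\section{Stam inequality}\label{sec:stam}
Since $J_1(Z_s)=1/s$, Cauchy laws satisfy the analogue of (\ref{eq:stam2}) with equality.
That analogue is false in general. If $X$ and $Y$ are IID symmetric $\beta$-stable with
$1<\beta<2$, then $J_1(X)$ is finite and $J_1(X+Y)=2^{-1/\beta}J_1(X)>J_1(X)/2$. By
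scaling, $J_1(X)$ can take any positive value here. So a bound which is exact for Cauchy
laws must use more than $J_1(X)$ and $J_1(Y)$.

Data processing gives $J_1(X+Y)\le2\min(\ep\xi_X,\ep\xi_Y)$. We show that the minimum can
be moved inside the expectation.

\begin{theorem}\label{thm:stam}
Let $X_1,\dots,X_n$ be independent with densities, where $n\ge2$, and take their horizons
to be independent. Then
\begin{equation}\label{eq:stam}
J_1(X_1+\dots+X_n)\le2\,\ep\min(\xi_{X_1},\dots,\xi_{X_n}).
\end{equation}
If every $J_1(X_j)$ is finite, then equality holds if and only if every $X_j$ is Cauchy,
with arbitrary locations and scales.
\end{theorem}
\begin{proof}
Lemma \ref{lem:proj} gives
\[
R_{X_1+\dots+X_n}\le R_{X_1+X_2}\prod_{j\ge3}R_{X_j}\le\prod_jR_{X_j}.
\]
Integrating over $\theta$ and using Proposition \ref{prop:horizon} proves (\ref{eq:stam}).
Cauchy laws give equality, by Example \ref{ex:cauchy}.

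Conversely, suppose that equality holds and each $J_1(X_j)$ is finite. Each density is
then in the second case of Theorem \ref{thm:krein}, so it is positive almost everywhere,
and each $R_{X_j}$ is positive near zero. Hence $R_{X_1+X_2}(\theta)=R_{X_1}(\theta)R_{X_2}(\theta)>0$
for almost every small $\theta$. Fix such a $\theta$ and write $\rho_j=\rp{X_j}$. By
(\ref{eq:proj}),
\[
\rho_1(x)\rho_2(y)=\rp{X_1+X_2}(x+y)\quad\mbox{for almost all }(x,y).
\]
By (\ref{eq:explicit}), $\rho_j$ is a non-zero $H^2$ function divided by an outer
function. It is thus analytic in the half-plane, and $\log|\rho_j|$ is integrable against
$(1+x^2)^{-1}$. In particular $\rho_j\ne0$ almost everywhere.

For each real $h$ we have $\rho_1(x+h)\rho_2(y)=\rho_1(x)\rho_2(y+h)$ almost everywhere.
So $\rho_j(\cdot+h)=c(h)\rho_j$ for $j=1,2$, with the same constant $c(h)$. By uniqueness
of boundary values this persists in the half-plane. Differentiating there at $h=0$ gives
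$\rho_j(z)=c_je^{i\lambda z}$, and integrability of the logarithm forces $\lambda$ to be real.

Let $A$ be the function associated with $X_1$, extended by zero to the negative axis. Then
$A(\theta+u)\mathbf 1_{u>0}=c_1A(u-\lambda)$ for almost all $u$. Since $A$ does not vanish
almost everywhere on any $(0,\epsilon)$, we deduce that $\lambda\ge0$, and then that $A=0$
almost everywhere on $(\theta,\theta+\lambda)$. We can choose $\theta$, as small as we
like, to be a density point of $\{A\ne0\}$. Then $\lambda=0$, so $\rho_1$ is constant.

By Example \ref{ex:cauchy}, the set of $\theta\ge0$ for which
$\varphi_{X_1}(\theta+u)=\varphi_{X_1}(\theta)\varphi_{X_1}(u)$ for all $u\ge0$ contains
arbitrarily small positive numbers. It is closed and stable under addition, so it equals
$[0,\infty)$. Thus $\varphi_{X_1}$ is exponential on $[0,\infty)$ and $X_1$ is Cauchy. By
symmetry, so is every $X_j$.
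\end{proof}

In this way, the stability of Cauchy laws under sums corresponds to the stability of
exponential laws under minima. Under an extra condition, a standard argument from
reliability theory \cite{barlow} recovers the form (\ref{eq:stam2}).

\begin{corollary}\label{cor:harmonic}
Let $X$ and $Y$ be independent, with $J_1(X)$ and $J_1(Y)$ finite. If $R_X$ and $R_Y$ are
log-convex, then
$1/J_1(X+Y)\ge1/J_1(X)+1/J_1(Y)$.
\end{corollary}
\begin{proof}
Log-convexity and $R_X(0)=1$ give $R_X(\theta+u)\ge R_X(\theta)R_X(u)$. Hence
$G_X(\theta):=\int_\theta^\infty R_X\ge R_X(\theta)\,\ep\xi_X$, and similarly for $Y$. Therefore
\[
\ep\xi_X\,\ep\xi_Y=\int_0^\infty(R_XG_Y+R_YG_X)\ge(\ep\xi_X+\ep\xi_Y)\int_0^\infty R_XR_Y,
\]
and (\ref{eq:stam}) completes the proof.
\end{proof}

\begin{example}
Let $f$ be a mixture of $g_{s_1},\dots,g_{s_k}$ with positive weights, where
$s_1<\dots<s_k$. As a rational function of $x^2$, it has zeros at points $-r_j^2$ with
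$s_j<r_j<s_{j+1}$. Thus $a\propto\prod_{j<k}(r_j-ix)/\prod_{j\le k}(s_j-ix)$, and by
interlacing this is a positive combination of the functions $1/(s_j-ix)$. So $R_X$ is a
positive combination of exponentials, and is log-convex.
\end{example}

We can also carry out, for $\alpha=1$, the proposal in \cite[Section 7]{johnson} to combine a
projection identity with an integrated de Bruijn identity. This bounds the distance of a
sample mean from the Cauchy law in terms of a single summand.

\begin{corollary}\label{cor:mean}
Let $U_n$ be the mean of $n\ge1$ IID copies of $X$, where $D(X\|Z_s)<\infty$. Put
$\Delta_n(\theta)=R_X(\theta/n)^n-2e^{-s\theta}\real\bigl(\varphi_X(\theta/n)^n\bigr)+e^{-2s\theta}$.
Then
\[
J_1(U_n\|Z_s)\le2\int_0^\infty\Delta_n(\theta)\,d\theta,\qquad
D(U_n\|Z_s)\le\int_0^\infty\Delta_n(\theta)\,\frac{d\theta}\theta,
\]
with equality in both when $X$ is Cauchy, of any location and scale.
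\end{corollary}
\begin{proof}
By (\ref{eq:horizon}), (\ref{eq:expand}) and Lemma \ref{lem:proj}, for all $t\ge0$,
\[
J_1(U_n+Z_t\|Z_{s+t})\le2\int_0^\infty e^{-2t\theta}\Delta_n(\theta)\,d\theta,
\]
with equality for Cauchy $X$. Take $t=0$ for the first bound. For the second, integrate
over $t$ using Lemma \ref{lem:debruijn}, which applies because
$D(U_n\|Z_s)\le nD(X\|Z_s)$.
\end{proof}

For $n=1$ the second bound plays the part of a logarithmic Sobolev inequality. That case
is closely related to the limit $p\to2$ of Kulikov's contractive inequalities for $H^p$
\cite{kulikov}, and we do not claim it as new.

\section{Other exponents}\label{sec:other}
\begin{proposition}\label{prop:other}
\begin{enumerate}
\item For any $X$ with a density, $J_\alpha(X)\ge\ep(2\xi_X)^\alpha$ if $0<\alpha<1$, and
$J_\alpha(X)\le\ep(2\xi_X)^\alpha$ if $1<\alpha<2$.
\item Let $0<\alpha<2$. If there is a positive measure $\omega$ on $[0,\infty)$ such that
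$J_\alpha(X)=\int R_X\,d\omega$ for every $X$ with a density, then $\alpha=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. For $\alpha<1$, choose $k_\alpha$ so that
$\lambda^\alpha=k_\alpha\int_0^\infty(1-e^{-t\lambda})t^{-1-\alpha}dt$. Then
$\nu_\alpha=k_\alpha\int_0^\infty g_t\,t^{-1-\alpha}dt$, since both sides are even, are
homogeneous of the same degree, and have the same integral against $1-\cos z$. Hence
$J_\alpha(X)=k_\alpha\int_0^\infty K(t)t^{-1-\alpha}dt$, and (\ref{eq:K}) gives the claim.

For $\alpha>1$, use
$\lambda^\alpha=k_\alpha\int_0^\infty(e^{-t\lambda}-1+t\lambda)t^{-1-\alpha}dt$. In the same
way, $\nu_\alpha=k_\alpha\int_0^\infty(t\nu_1-g_t)t^{-1-\alpha}dt$, with a non-negative
integrand. We may assume $\ep\xi_X^\alpha<\infty$, so that $J_1(X)=2\,\ep\xi_X<\infty$.
Then by (\ref{eq:K}),
\[
J_\alpha(X)=k_\alpha\int_0^\infty\frac{tJ_1(X)-K(t)}{t^{1+\alpha}}\,dt
\le k_\alpha\int_0^\infty\frac{\ep[2t\xi_X-1+e^{-2t\xi_X}]}{t^{1+\alpha}}\,dt
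=\ep(2\xi_X)^\alpha .
\]

2. Take $X$ to be Cauchy of scale $s$. Then $\int e^{-2s\theta}\omega(d\theta)=cs^{-\alpha}$
for all $s>0$, with $0<c<\infty$. So $\omega$ is a multiple of $\theta^{\alpha-1}d\theta$,
and $J_\alpha(X)$ is a fixed positive multiple of $\ep\xi_X^\alpha$.

Now let $k\to\infty$ in Example \ref{ex:student}. We have $\ep\xi_X^\alpha\sim k^\alpha$. On
the other hand, as in (\ref{eq:Jsmooth}), $J_\alpha(X)=k\,\ep Lu(X)$ with
$u(x)=\log(1+x^2)$. The function $Lu$ is bounded and continuous, $Lu(0)>0$, and $X\to0$ in
probability. Thus $J_\alpha(X)\sim kLu(0)$, which forces $\alpha=1$.
\end{proof}

Combining the first part with Lemma \ref{lem:proj}, we see that (\ref{eq:stam}) extends to
$1\le\alpha<2$ in the form
$J_\alpha(X_1+\dots+X_n)\le\ep\min_j(2\xi_{X_j})^\alpha$.

\section{Convergence in the domain of normal attraction}\label{sec:clt}
We finally prove a counterpart of the results of \cite{brown,jb} for Johnson's inner
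product. The proof uses coupling in place of prediction, and so covers every exponent.

\begin{theorem}\label{thm:clt}
Let $0<\alpha<2$, let $X_1,X_2,\dots$ be IID, and put $S_n=X_1+\dots+X_n$. Suppose that
$U_n=n^{-1/\alpha}S_n-m_n$ converges weakly to $\Za_s$, for some constants $m_n$. Then
$J_\alpha(U_n\|\Za_s)\to0$ if and only if $J_\alpha(S_N)<\infty$ for some $N$.
\end{theorem}

In this section we abbreviate $Z=\Za_s$ and $g=g_s^{(\alpha)}$. The condition is necessary
because $w_g$ is bounded, and we assume it in the next two lemmas.

\begin{lemma}\label{lem:local}
The densities $f_n$ of $U_n$ converge uniformly to $g$. Further, for each
$\epsilon\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $x$,
\begin{equation}\label{eq:interval}
\pr\bigl(|U_n-x|\le\epsilon(1+|x|)\bigr)\ge c\,(1+|x|)^{-\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
Let $f$ be the density of $S_N$. Since
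$D_{S_N}(z)\ge\int(\sqrt{f(x)}-\sqrt{f(x-z)})^2dx$, the function $\sqrt f$ lies in the
Sobolev space of order $\alpha/2$. So $f\in L^p$ for some $p>1$, and by the
Hausdorff--Young inequality some convolution power of $f$ is bounded. By Gnedenko's local
limit theorem \cite[Theorem 4.3.1]{ibragimov}, this and weak convergence to a stable law
imply uniform convergence of the densities. That proves (\ref{eq:interval}) for $x$ in any
bounded set.

For large $|x|$, we use the fact that $y^\alpha\pr(X_1>y)$ and $y^\alpha\pr(X_1<-y)$ have a
common positive limit as $y\to\infty$ \cite[\S35]{gnedenko}. Write
$\widetilde X_j=n^{-1/\alpha}X_j$, and consider the $n$ disjoint events
\[
\Bigl\{|\widetilde X_j-x|\le\frac{\epsilon|x|}2\Bigr\}\cap
\Bigl\{|U_n-\widetilde X_j|\le\frac{\epsilon|x|}2,\
\max_{k\ne j}|\widetilde X_k|<\frac{|x|}2\Bigr\}.
\]
The two events in each intersection are independent. Once $|x|$ is large enough, uniformly
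in $n$, the first has probability at least $c|x|^{-\alpha}/n$. The second has probability at
least $1/2$, by tightness and a union bound. Summing over $j$ gives (\ref{eq:interval}).
\end{proof}

\begin{lemma}\label{lem:approx}
For each $\eta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $W$ independent of $U_n$,
\[
J_\alpha(W+U_n)\le J_\alpha(Z)+\eta+\eta J_\alpha(W).
\]
\end{lemma}
\begin{proof}
Write $V=U_n$. For any $z$, and any $V'$ such that $(V,V')$ is independent of $W$,
\begin{equation}\label{eq:coupling}
D_{W+V}(z)\le D(V'\|V)+\ep D_W(V'+z-V).
\end{equation}
To see this, let $\widetilde V'$ have the law of $V$, and generate $\widetilde V$ from it
using the conditional law of $V$ given $V'$. By the chain rule, the right side of
(\ref{eq:coupling}) is the relative entropy of $(V,V',W+V)$ from
$(\widetilde V,\widetilde V',W+\widetilde V'+z)$. Keeping only the last coordinate gives
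(\ref{eq:coupling}).

We choose $V'$ according to the size of $z$. Fix $\epsilon\in(0,1)$ and $M\ge1$.

\emph{Large shifts.} Suppose $\ell<|z|\le2\ell$, where $\ell\in\{M,2M,4M,\dots\}$. Partition
the line into intervals of length $\epsilon\ell$. If $|V|>\ell$, put $V'=V$. Otherwise, draw
$V'$ from $f_n$ conditioned on the interval that contains $V-z$.

Only intervals meeting $[-3\ell,3\ell]$ occur, and there are at most $8/\epsilon$ of them.
By (\ref{eq:interval}) with $\epsilon/10$, each has probability at least
$\ell^{-\alpha}/C_\epsilon$, where $C_\epsilon$ does not depend on $M$ or on large $n$. The
density of $V'$ is therefore at most $(1+C_\epsilon\ell^\alpha)f_n$, so
$D(V'\|V)\le\log(1+C_\epsilon|z|^\alpha)$.

When $|V|\le\ell$, the remainder $y=V'+z-V$ satisfies $|y|\le\epsilon\ell$. Fix $V$, the
interval and the point drawn from it, and change variable from $z$ to $y$. This gives
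\[
\int_{\ell<|z|\le2\ell}\ep\bigl[D_W(V'+z-V);|V|\le\ell\bigr]\nu_\alpha(z)\,dz
\le\frac8\epsilon\,\nu_\alpha(\ell)\int_{|y|\le\epsilon\ell}D_W(y)\,dy .
\]
Since $\sum_{\ell\ge|y|/\epsilon}\nu_\alpha(\ell)\le2\epsilon^{1+\alpha}\nu_\alpha(y)$,
summing over $\ell$ yields
\begin{multline}\label{eq:large}
\int_{|z|>M}D_{W+V}\,\nu_\alpha\le\int_{|z|>M}\log(1+C_\epsilon|z|^\alpha)\nu_\alpha(z)\,dz\\
+\bigl(16\epsilon^\alpha+\pr(|U_n|>M)\bigr)J_\alpha(W).
\end{multline}

\emph{Small shifts.} Suppose $|z|\le M$. Let $\chi$ be smooth and compactly supported, with
$0\le\chi\le1$ and $\chi=1$ near zero. For $\delta\in(0,1)$ put
$\psi(x)=(1-\delta)\chi(\delta x)g(x)$. For large $n$, Lemma \ref{lem:local} shows that
$f_n\ge\psi$, and that $f_n\ge g/2$ within distance $M$ of the support of $\psi$.

Put $V'=V-z$ with probability $\psi(V)/f_n(V)$, and $V'=V$ otherwise. Then $V'$ has density
$f_n+d_z$, where $d_z=\psi(\cdot+z)-\psi$, and (\ref{eq:coupling}) gives
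\begin{equation}\label{eq:small}
\int_{|z|\le M}D_{W+V}\,\nu_\alpha
\le\int_{|z|\le M}\int f_n\,\Phi\Bigl(1+\frac{d_z}{f_n}\Bigr)dx\;\nu_\alpha(z)\,dz
+\Bigl(1-\int\psi\Bigr)J_\alpha(W).
\end{equation}
By (\ref{eq:bounds}), $|d_z|\le C_M|z|g$ uniformly in $\delta$, so the inner integrand is at
most $2C_M^2z^2g$. Let $n\to\infty$ and then $\delta\to0$. By dominated convergence, the
double integral tends to $\int_{|z|\le M}D_Z\,\nu_\alpha\le J_\alpha(Z)$, while $\int\psi\to1$.

Now add (\ref{eq:large}) and (\ref{eq:small}), and choose in turn $\epsilon$ small, $M$
large, $\delta$ small and $n_0$ large. None of these choices depends on $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $j_n=J_\alpha(U_n)=nJ_\alpha(S_n)$, which is finite for $n\ge N$. Weak convergence and
(\ref{eq:Jsmooth}) give $\ep\,w_g(U_n)\to-J_\alpha(Z)$, and lower semicontinuity gives
$\liminf j_n\ge J_\alpha(Z)$. It remains to show that $\limsup j_n\le J_\alpha(Z)$.

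Fix $\lambda\in(0,1)$ and $0<\eta<\lambda/2$, and let $k=\lceil\lambda n\rceil$. Apply Lemma
\ref{lem:approx} to $U_{n-k}$ and $W=(n-k)^{-1/\alpha}(S_n-S_{n-k})$. For large $n$ we have
$N\le k<n$ and
\[
j_n\le\frac n{n-k}\bigl(J_\alpha(Z)+\eta\bigr)+\frac\eta\lambda\,j_k .
\]
By induction $(j_n)_{n\ge N}$ is bounded, and hence
\[
\limsup_{n\to\infty}j_n\le\frac{J_\alpha(Z)+\eta}{(1-\lambda)(1-\eta/\lambda)} .
\]
Let $\eta\to0$ and then $\lambda\to0$.
\end{proof}

In the Cauchy case, the finiteness condition holds exactly when some $S_N$ has a density
and $R_{S_N}(\theta)=O(\theta^{-\epsilon})$ as $\theta\to\infty$, for some $\epsilon>0$.
One direction is Markov's inequality applied to (\ref{eq:horizon}), and the other is
(\ref{eq:stam}). The conclusion then says that the prediction scores of $U_n$ converge in
integrated mean square to the constants $e^{-s\theta}$.

\section{Open problems}
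\begin{enumerate}
\item Proposition \ref{prop:other} excludes only formulas that are linear in $R_X$. For
$\alpha\ne1$, is there a different estimation problem whose scores give a Stam inequality
that is exact for $\alpha$-stable laws?
\item Lemma \ref{lem:proj} shows that $R_{S_n}(\theta)^{1/n}$ does not increase when $n$ is
doubled. Is it monotone along the full sequence, as entropy is in the Central Limit Theorem?
\item Theorem \ref{thm:clt} gives no rate. It would be useful to know which tail
conditions determine the rate of convergence of $J_\alpha(U_n\|\Za_s)$.
\end{enumerate}

\end{document}
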